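# Heteroscedasticity Is a Time Change: Sharp Variance Dependence for Linear Bandits with Fixed and Random Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for linear bandits with noise variances $\sigma_1^2,\dots,\sigma_T^2$ have long been stated in terms of $\Lambda=\sum_t\sigma_t^2$. Zhao et al. (2026) showed that, for a fixed action set in $\mathbb R^d$, the worst-case simple regret depends instead on the total precision $S_T=\sum_t\sigma_t^{-2}$, once its $\tilde O(d)$ largest terms are removed.

We show that this bound is one consequence of an equivalence between two models. For every action set, every algorithm for the linear bandit with standard Gaussian noise can be simulated inside the heteroscedastic bandit. The number of simulated rounds is at least the trimmed precision divided by $1+\varepsilon$, minus two. The variances may be adversarial and revealed after acting, and the noise need only be sub-Gaussian. A converse simulation shows that the constant $1$ is optimal. Thus, when no $\tilde O(d)$ rounds carry a substantial share of the precision, every pure-exploration problem has the same complexity in the two models, including the leading constant. We also determine, up to logarithms, the minimax simple and cumulative regret for every variance sequence when the action sets are drawn from an unknown distribution. This case was left open by Zhao et al., and neither $\Lambda$ nor $S_T$ gives the right rate for it.

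## 1 Introduction

In a stochastic linear bandit, an agent selects vectors from an action set and observes noisy values of an unknown linear function. When all rounds have the same noise level, the theory is detailed. It includes instance-dependent guarantees for best-arm identification (Fiez et al., 2019), exponential error bounds under a fixed budget (Yang & Tan, 2022), and rates adapted to the geometry of the action set (Maiti et al., 2026).

When the noise level varies, this theory has been rebuilt one algorithm at a time. Zhou et al. (2021), Zhou & Gu (2022) and Zhao et al. (2023) developed the cumulative regret bound $\tilde O(d\sqrt\Lambda+d)$. He & Gu (2025) showed that its leading term is optimal for adversarial action sets. For a fixed action set $\mathcal A$, Zhao et al. (2026) designed two algorithms that together give simple regret
$$\tilde O\Big(\sqrt{d\min\{d,\log|\mathcal A|\}/S_T^{(k)}}\Big),\qquad k=\tilde O(d),$$
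where $S_T^{(k)}$ is $S_T$ without its $k$ largest terms. They also proved a lower bound of order $d/\sqrt{S_T}$ on the hypercube.

These results concern one objective, and their optimality is established on one action set. They do not say what a variance sequence is worth on a given action set, on a given instance, or for another objective. We ask:

> *How many ordinary rounds is a sequence of heteroscedastic rounds worth, and does the answer depend on the problem being solved?*

Our contributions are as follows.

- **A universal time change.** The algorithm `VATC` (Variance-Aware Time Change) runs any algorithm for the unit-variance Gaussian bandit as a black box. By round $t$ it has simulated at least $S_t^{(k)}/(1+\varepsilon)-2$ rounds, with $k=\tilde O(d)$ (Theorem 4.1).

- **A matching converse.** The Gaussian heteroscedastic bandit can be simulated exactly in $\max\{O_\varepsilon(d),\lceil(1+\varepsilon)S_T\rceil\}$ ordinary rounds (Theorem 6.1). In particular, each action set has a single constant $C(\mathcal A)$ that governs its minimax simple regret under all variance sequences (Corollary 6.2).

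- **Cumulative regret.** For fixed action sets we prove upper and lower bounds of the form $\sum_t\min\{1,d/\sqrt{S_t^{(k)}}\}$, with $k=\tilde O(d)$ and $k=\lfloor d/32\rfloor$ respectively (Corollary 4.3 and Theorem 6.4).

- **Random action sets.** For i.i.d. action sets the equivalence fails. We identify the quantity $\Psi_t$ that gives the minimax rate for every variance sequence (Theorems 5.1 and 6.4).

**Table 1.** Dependence on the variance sequence. Logarithms are omitted, except in the third row, where there are none.

| Action sets | Objective | Upper bound | Lower bound | Reference |
|---|---|---|---|---|
| Adversarial | Cumulative regret | $d\sqrt\Lambda+d$ | $d\sqrt\Lambda$, if $\Lambda\gtrsim d^2$ | Zhao et al. (2023); He & Gu (2025) |
| Fixed, worst case | Simple regret | $d/\sqrt{S_T^{(\tilde O(d))}}$ | $d/\sqrt{S_T}$ | Zhao et al. (2026) |
| Fixed, **every set** | **Every terminal loss** | $R\big(S_T^{(O_\varepsilon(d))}/(1+\varepsilon)\big)$ | $R\big(\max\{O_\varepsilon(d),(1+\varepsilon)S_T\}\big)$ | Theorem 6.1 (Gaussian noise) |
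| Fixed, worst case | Cumulative regret | $\sum_t 1\wedge d/\sqrt{S_t^{(\tilde O(d))}}$ | $\sum_t 1\wedge d/\sqrt{S_t^{(\lfloor d/32\rfloor)}}$ | Corollary 4.3, Theorem 6.4 |
| I.i.d. | Simple; cumulative | $\Psi_T$; $\sum_t\Psi_t$ | $\Psi_T$; $\sum_t\Psi_t$ | Theorems 5.1, 6.4 |

Here $R(n)$ is the minimax risk of the same problem with $n$ unit-variance Gaussian rounds.

**Notations.** We write $\|x\|_D^2=x^\top Dx$ and let $\varphi$ be the standard normal density. The quantity $S_t^{(k)}$ is the sum of $\sigma_1^{-2},\dots,\sigma_t^{-2}$ with the $k$ largest terms deleted, and it is zero if $t\le k$. The notation $\tilde O$ treats the accuracy $\varepsilon$ and the tail parameter $\kappa$ as constants. It hides logarithms of $d,T,n,1/\delta$ and $1/\sigma_{\min}$.

## 2 Related Work

**Linear Bandits with Heteroscedastic Noise.** The model originates with Kirschner & Krause (2018). Besides the works above, total-variance bounds are known for sparse parameters (Dai et al., 2023) and general function classes (Jia et al., 2024). Weltz et al. (2023) study best-arm identification when the variance is a quadratic function of the action. The closest work is Zhao et al. (2026), which introduced the trimmed precision. Section 5 adapts their elimination algorithm to random action sets.

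**Comparison of Experiments.** Comparing models by simulation goes back to Blackwell (1953) and Le Cam (1964). Hansen & Torgersen (1974) showed that non-adaptive Gaussian linear experiments are ordered by their information matrices. Our splitting step is a rank-one case of this fact, also known as data fission (Leiner et al., 2025). For non-Gaussian noise we sample from the positive part of a signed kernel, as Lou et al. (2024) do for known noise laws. Our kernel must work for unknown martingale noise, and we build it from the Poisson estimator (Beskos et al., 2006).

**Online Spectral Sparsification.** Our sampling rule is related to the barrier method of Batson et al. (2012). It is especially close to the online row sampling of Cohen et al. (2016), from which we take the use of a determinant supermartingale. We need one-sided spectral domination together with a $1+\varepsilon$ bound on the total weight.

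## 3 Preliminaries

Let $\mathcal A\subset\mathbb R^d$ be compact and span $\mathbb R^d$, and let $\theta\in\mathbb R^d$ be unknown. In round $t$:

1. The agent selects $a_t\in\mathcal A$.
2. The environment selects $\sigma_t\in(0,\sigma_{\max}]$, possibly depending on $\theta$, $a_t$ and the entire past.
3. The agent observes $r_t=\langle\theta,a_t\rangle+\eta_t$ and $\sigma_t$.

The constant $\sigma_{\max}$ only ensures that our procedures terminate, and it appears in no bound. The interaction continues for as long as needed. Let $\mathcal G_t$ contain everything determined before $\eta_t$, including $\sigma_t$ and the agent's past random choices.

**Assumption 3.1.** For a known $\kappa\ge1$ and all $\lambda\in\mathbb R$,
$$\mathbb E[\eta_t\mid\mathcal G_t]=0,\qquad \mathbb E[\eta_t^2\mid\mathcal G_t]\le\sigma_t^2,\qquad \mathbb E[e^{\lambda\eta_t}\mid\mathcal G_t]\le e^{\lambda^2\kappa^2\sigma_t^2/2}.$$

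**Remark 3.2.** The case $\kappa=1$ is the sub-Gaussian assumption of Zhao et al. (2026). Allowing $\kappa>1$ lets $\sigma_t^2$ be the true variance. We say that the noise is *Gaussian* if $\eta_t\mid\mathcal G_t\sim N(0,\sigma_t^2)$ and the agent knows this.

The *standard bandit* has Gaussian noise and $\sigma_t\equiv1$. A *base algorithm* $\mathcal B$ is any randomized algorithm for $n$ rounds of the standard bandit. We call its actions $x_s$ *requests* and its observations $y_s$ *answers*. Its *transcript* consists of these and its output.

A *measurement* of $a$ with precision $p$ is a variable whose law, given the past, is $N(\langle\theta,a\rangle,1/p)$.

Let $\Delta(a)=\max_{a'\in\mathcal A}\langle\theta,a'-a\rangle$. The simple regret of a recommendation $\hat a$ is $\Delta(\hat a)$, and the cumulative regret is $\sum_{t\le T}\Delta(a_t)$.

## 4 Stochastic Linear Bandits with a Fixed Action Set

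A Gaussian round with precision $h$ can be split into $\lfloor h\rfloor$ standard observations of the action played. This does not give a simulation, because the base algorithm may never request that action again. Algorithm 1 uses three ideas instead.

**A reserve of information.** The algorithm keeps a matrix $D$ and a hidden vector $b\sim N(D\theta,D)$. Measurements add to this reserve and answers withdraw from it. Information collected on one action can therefore answer requests for others.

**Randomized replenishment.** Each request triggers a measurement with a probability that increases as the reserve in its direction runs low. The expected precision collected per request is exactly $1+\alpha$, for a small parameter $\alpha$. This surplus keeps the total number of measurements at $\tilde O(d)$.

**Measurements of prescribed precision.** The subroutine $\mathrm{Measure}(a,p)$ of Appendix A plays $a$ repeatedly and returns a measurement with precision $p$, up to total variation error $\delta'$. Since $p$ is fixed before the call, the environment cannot bias the reserve through its choice of variances. Only this subroutine consumes rounds.

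---

**Algorithm 1: Variance-Aware Time Change (`VATC`)**

**Require:** $\mathcal A$, a base algorithm $\mathcal B$ with horizon $n$, and $\varepsilon,\delta\in(0,1/2]$.

1. Set $\alpha=\varepsilon/13$, $m=5\alpha^{-2}\log(4n/\delta)$ and $\delta'=\delta/(n(n+d))$.
2. Choose a basis $e_1,\dots,e_d\in\mathcal A$ in which all actions have coordinates in $[-2,2]$. Let $Z_i=\mathrm{Measure}(e_i,1/d)$. Set $D=\frac1d\sum_ie_ie_i^\top$ and $b=\frac1d\sum_iZ_ie_i$.
3. For $s=1,\dots,n$:
   - Receive the request $x_s$. Set $\ell_s=\|x_s\|_{D^{-1}}^2$ and
   $$p_s=\max\big\{1+\alpha,\ \min\{\alpha/(4\ell_s),\ s/m\}\big\}.$$
   - Draw $\chi_s\sim\mathrm{Bernoulli}((1+\alpha)/p_s)$. If $\chi_s=1$, let $Z=\mathrm{Measure}(x_s,p_s)$ and update $D\gets D+p_sx_sx_s^\top$, $b\gets b+p_sZx_s$.
   - Draw $y_s\sim N\big(x_s^\top D^{-1}b,\ 1-\|x_s\|_{D^{-1}}^2\big)$ and give it to $\mathcal B$.
   - Update $D\gets D-x_sx_s^\top$ and $b\gets b-y_sx_s$.

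---

The basis in step 2 is an approximate barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, a basis of maximum volume qualifies.

### 4.1 Theoretical Results for VATC

Let $N_t$ be the number of requests answered before round $t+1$ begins. After step 2, and until $\mathcal B$ finishes, the agent plays $a_t=x_{N_{t-1}+1}$. So it follows the trajectory of $\mathcal B$ on a different clock.

**Theorem 4.1 (Time change).** *Let $k_0=1$ for Gaussian noise, and $k_0=O\big(\kappa^2\varepsilon^{-9}\log^4\frac{\kappa dn}{\varepsilon\delta}\big)$ otherwise. There is an integer*
$$k=O\Big(k_0\,\varepsilon^{-2}\big(d+\log\tfrac n\delta\big)\log(2dn)\Big)$$
*such that the following hold for every $\mathcal A$, $\theta$, $\mathcal B$ and every environment satisfying Assumption 3.1.*

1. *The law of the transcript of $\mathcal B$ is within total variation distance $\delta$ of its law in the standard bandit with parameter $\theta$. For Gaussian noise the two laws are equal.*
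2. *With probability at least $1-\delta$, for all $t$,*
$$N_t\ \ge\ \min\Big\{n,\ \frac{S_t^{(k)}}{1+\varepsilon}-2\Big\}.$$
3. *There is a set $\mathcal M$ of rounds, with $|\mathcal M|\le k$ on the event of part 2, such that for every measurable $f:\mathcal A\to[0,1]$,*
$$\mathbb E\sum_{t\notin\mathcal M}\frac{f(a_t)}{\sigma_t^2}\le(1+\varepsilon)\,\mathbb E_{\rm std}\sum_{s=1}^nf(x_s)+3.$$
*The left sum is over the rounds used by `VATC`, and $\mathbb E_{\rm std}$ refers to the standard bandit.*

**Remark 4.2.** The horizon $n$ enters $k$ only through logarithms, so a crude upper bound on $S_T$ suffices. The tail parameter $\kappa$ affects only the trimming. With $f$ proportional to $\Delta$, part 3 bounds the precision-weighted regret outside $\mathcal M$ by the regret of $\mathcal B$ on the same instance.

### 4.2 Comparison with Previous Bounds

**Corollary 4.3.** *Assume $\|\theta\|_2\le1$, $\|a\|_2\le1$ on $\mathcal A$, and $\sigma_t\ge\sigma_{\min}$. There is an algorithm for which, with probability at least $1-3\delta$,*
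$$\Delta(a_{t+1})=\tilde O\Big(\min\Big\{1,\sqrt{d\min\{d,\log|\mathcal A|\}/S_t^{(k)}}\Big\}\Big)\quad\text{for all }0\le t\le T,$$
*where $k=\tilde O(d)$.*

Taking $t=T$ recovers both rates of Zhao et al. (2026) up to logarithms, here against adaptive variances. Summing over $t$ bounds the cumulative regret.

Finer guarantees transfer with no new analysis.

- **Instance-dependent stopping times.** Suppose that, with probability $1-\delta$, $\mathcal B$ returns the best arm within $n(\theta)\le n$ rounds, as in Fiez et al. (2019). Then, with probability $1-3\delta$, `VATC` has returned it once $S_t^{(k)}\ge(1+\varepsilon)(n(\theta)+2)$.

- **Geometry of the action set.** Maiti et al. (2026, Theorem 1) find a $\rho$-optimal arm with probability $1-\delta$ in $O((w(\mathcal A)^2+d\log(1/\delta))/\rho^2)$ rounds, where $w(\mathcal A)$ is a Gaussian width. The same amount of trimmed precision now suffices.

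- **Exponential error probabilities.** For Gaussian noise, Theorem 6.1(b) below transfers fixed-budget error probabilities, such as those of Yang & Tan (2022), with no additive error.

## 5 Stochastic Linear Bandits with Random Action Sets

Now suppose that round $t$ presents a set $\mathcal A_t$, drawn independently from an unknown distribution on compact subsets of the unit ball. Let $\|\theta\|_2\le1$ and $\kappa=1$, and let $\sigma_t\ge\sigma_{\min}$ be a deterministic sequence. The simple regret of a policy is its expected gap on a fresh action set. Define
$$I_t(u)=\sum_{i\le t}\min\Big\{1,\frac{u^2}{\sigma_i^2}\Big\},\qquad \Psi_t=\max_{0<z\le1}\ z\cdot\min\Big\{1,\frac d{I_t(z/\sqrt d)}\Big\},$$
with $\Psi_0=1$. The quantity $I_t(u)$ is the effective number of rounds at resolution $u$. Roughly, an action set with gaps of size $z$ remains unresolved if its probability is below $d/I_t(z/\sqrt d)$.

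We use the elimination principle of Zhao et al. (2026) on each new set. Among the actions that are optimal for some parameter in all past confidence ellipsoids, the agent plays the most uncertain one. Appendix C gives the formal definition.

**Theorem 5.1.** *This algorithm has expected simple regret $\tilde O(\Psi_T)$ and expected cumulative regret $\tilde O\big(\sum_{t=0}^{T-1}\Psi_t\big)$.*

**Remark 5.2.** Theorem 6.4 shows that both bounds are tight up to logarithms for every sequence. For example, let $\sigma_t=1/T$ in the first $\sqrt T$ rounds and $\sigma_t=1$ afterwards, with $T\gg d^2$. The minimax cumulative regret is then

- $\tilde O(d)$ for a fixed action set;
- $\tilde\Theta(d^{3/2}T^{1/4})$ for i.i.d. action sets;
- $\tilde\Theta(d\sqrt T)$ for adversarial action sets, by He & Gu (2025).

## 6 Lower Bounds

Return to a fixed action set. Fix any parameter set $\Theta\subseteq\mathbb R^d$ and any nonnegative loss for the final output. Let $R(n)$ be the minimax risk with $n$ rounds of the standard bandit. Let $R(\sigma)$ be the minimax risk with Gaussian noise and a known deterministic sequence $\sigma=(\sigma_1,\dots,\sigma_T)$.

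**Theorem 6.1 (Equivalence).** *Let $\varepsilon\in(0,1/2]$ and $k_1=\lceil Cd\varepsilon^{-2}\log(2/\varepsilon)\rceil$, where $C$ is an absolute constant. For Gaussian noise:*

*(a) Every algorithm for the sequence $\sigma$ can be simulated exactly in $\max\{k_1,\lceil(1+\varepsilon)S_T\rceil\}$ rounds of the standard bandit.*

*(b) Every base algorithm with horizon $n\le S_T^{(k_1)}/(1+\varepsilon)$ can be simulated exactly with the sequence $\sigma$.*

*The simulations do not depend on $\theta$. Consequently,*
$$R\big(\max\{k_1,\lceil(1+\varepsilon)S_T\rceil\}\big)\ \le\ R(\sigma)\ \le\ R\big(\lfloor S_T^{(k_1)}/(1+\varepsilon)\rfloor\big).$$

**Corollary 6.2.** *For every $\mathcal A$ there is a finite constant $C(\mathcal A)$ with the following property. For all $\sigma$ and $\varepsilon\in(0,1/2]$ with $T>k_1$, the minimax simple regret over $\Theta=\mathbb R^d$ satisfies*
$$\frac{C(\mathcal A)}{\sqrt{S_T}}\ \le\ R(\sigma)\ \le\ \sqrt{1+\varepsilon}\;\frac{C(\mathcal A)}{\sqrt{S_T^{(k_1)}}}.$$

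**Remark 6.3.** Gaussian noise satisfies Assumption 3.1, so these lower bounds also apply to the worst case under that assumption. Some trimming is unavoidable, as Zhao et al. (2026) observe: $d-1$ rounds cannot determine $\theta$, however precise they are.

The next theorem gives the remaining lower bounds in Table 1.

**Theorem 6.4.** *Fix any known deterministic sequence $\sigma$ and any algorithm. Each of the following holds on some instance with Gaussian noise and $\|\theta\|_2\le1$.*

*(a) With i.i.d. action sets, the expected simple regret is at least $\Psi_T/512$.*

*(b) With i.i.d. action sets, the expected cumulative regret is $\Omega\big(\sum_{t=0}^{T-1}\Psi_t/\log^2(2T)\big)$.*

*(c) With the unit ball as a fixed action set, the expected cumulative regret is*
$$\Omega\Big(\frac1{\log(2T)}\sum_{t=0}^{T-1}\min\Big\{1,\ d\Big/\sqrt{S_t^{(\lfloor d/32\rfloor)}}\Big\}\Big).$$

## 7 Conclusion and Future Work

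For a fixed action set, a heteroscedastic linear bandit is a standard one run on the clock $\sum_t\sigma_t^{-2}$, apart from $\tilde O(d)$ rounds. For random action sets, the rate depends on the whole profile $I_t(\cdot)$.

Several questions remain. The two sides of Theorem 6.1 can differ when $O(d)$ rounds carry most of the precision. The exponents in $k_0$ are probably far from optimal. The simulation executes every step of $\mathcal B$, so its running time grows with $S_T$. Finally, Appendix E removes the need to observe variances that depend only on the action, but it does not cover hidden variances that change over time.

## A The Measurement Subroutine

**Lemma A.1.** *Let $\alpha\in(0,1/20]$ and $\delta'\in(0,1/2]$. There is a procedure $\mathrm{Measure}(a,p)$ that plays only $a$, terminates, and has the following properties.*

*(a) Given everything before the call, the law of its output is within total variation distance $\delta'$ of $N(\langle\theta,a\rangle,1/p)$.*

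*(b) It marks at most $k_0=O\big(\kappa^2\alpha^{-9}\log^4\frac\kappa{\alpha\delta'}\big)$ of its rounds. The precisions $\sigma_t^{-2}$ of its unmarked rounds sum to at most $(1+10\alpha)p$.*

*For Gaussian noise, the law in (a) is exact, $k_0=1$, and the sum in (b) is less than $p$.*

### A.1 Gaussian Noise

Number the rounds of the call from $1$. Set $h_t=\min\{\sigma_t^{-2},\,p-\sum_{i<t}h_i\}$ and stop when $\sum_th_t=p$. Mark the last round. Draw fresh $\zeta_t\sim N(0,h_t-h_t^2\sigma_t^2)$ and output $p^{-1}\sum_t(h_tr_t+\zeta_t)$.

Given $\mathcal G_t$, the variable $h_t\eta_t+\zeta_t$ is $N(0,h_t)$. Hence, for real $\xi$,
$$\exp\Big(\mathrm i\xi\sum_{j\le t}(h_j\eta_j+\zeta_j)+\frac{\xi^2}2\sum_{j\le t}h_j\Big)$$
is a bounded martingale. By optional stopping, the total noise is $N(0,p)$, which proves (a). Every unmarked round has $h_t=\sigma_t^{-2}$, which proves (b). ∎

### A.2 General Noise

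For a sufficiently large absolute constant $C$, put
$$L=C\log\frac\kappa{\alpha\delta'},\qquad \gamma=\frac{\alpha^{9/2}}{27L^{3/2}},\qquad \omega=\frac{\gamma^2}{\kappa^2L}.$$
We will construct a nearly unbiased estimate of the target Gaussian density and sample from it. The next lemma shows that the estimate is almost nonnegative.

**Lemma A.2.** *Let $c_1,\dots,c_J$ be real, with $|c_j|\le\gamma$ and $Q=\sum_jc_j^2\le1-\alpha$. Then $q=\prod_j\big(1-c_j\frac{d}{dy}\big)\varphi$ satisfies $\int q=1$. Its negative part satisfies $\int q_-\le2\alpha^{-1/2}e^{-L/8}$.*

*Proof.* We have $\int e^{\mathrm i\xi y}q(y)\,dy=e^{-\xi^2/2}\prod_j(1+\mathrm i\xi c_j)$, so $\int q=1$. Fix $y$, and put $z=y-\sum_jc_j$ and $s=1-Q\ge\alpha$. By Fourier inversion and a shift of the contour, for every real $v$,
$$q(y)=\frac1{2\pi}\int_{\mathbb R}F(x-\mathrm iv)\,dx,\qquad F(\xi)=e^{-\mathrm i\xi y-\xi^2/2}\prod_j(1+\mathrm i\xi c_j).$$
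Since $|1+(v+\mathrm ix)c|^2\le\exp(2vc+(v^2+x^2)c^2)$,
$$|F(x-\mathrm iv)|\le\exp(-vz+v^2-\alpha x^2/2).\tag{1}$$
Taking $v=z/2$ gives $|q(y)|\le(2\pi\alpha)^{-1/2}e^{-z^2/4}$.

Now suppose $z^2\le L$. Take $v=z/s$ and $K=2\sqrt L\alpha^{-3/2}$. For $|x|\le K$, the point $\xi=x-\mathrm iv$ satisfies $|\xi|\le3\sqrt L\alpha^{-3/2}=\gamma^{-1/3}$. Using $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, we obtain
$$F(\xi)=e^{-\mathrm i\xi z-s\xi^2/2+r}=e^{-z^2/(2s)-sx^2/2+r},\qquad |r|\le|\xi|^3\gamma Q\le1.$$
As $1<\pi/2$, the real part of $F$ is positive on this segment. Applying (1) to the rest of the line gives
$$q(y)\ge-(2\pi\alpha)^{-1/2}e^{L/\alpha^2-\alpha K^2/2}=-(2\pi\alpha)^{-1/2}e^{-L/\alpha^2}.$$

Together, the two bounds give $q_-(y)\le(2\pi\alpha)^{-1/2}e^{-L/8-z^2/8}$ for all $y$. Integrating proves the claim. ∎

**The procedure.** By multiplying all rewards and all $\sigma_t$ by $\sqrt p$, we may assume $p=1$.

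*Centering stage.* Play $a$ with weights $h_t=\min\{\sigma_t^{-2},\alpha-\sum_{i<t}h_i\}$ until they sum to $\alpha$. Set $\mu_0=\alpha^{-1}\sum_th_tr_t$.

*Main stage.* Restart the round index. In each round play $a$ and set
$$w_t=\min\{(1-4\alpha)\sigma_t^{-2},\ \omega\},\qquad c_t=w_t(r_t-\mu_0).$$
If $\sum_{i\le t}w_i>1+\alpha$, *abort*. Otherwise draw a fresh exponential variable $\tau_t$ with mean $w_t$. If $\sum_{i\le t}\tau_i>1$, *stop*. Otherwise *accept* $c_t$ and continue.

*Output.* Let $G$ be the event that there is no abort and the accepted values satisfy the hypotheses of Lemma A.2. On $G$, form $q$ from these values. Output $\mu_0$ plus a sample from the density proportional to the positive part $q_+$. Off $G$, output $\mu_0$.

The number of rounds is bounded because $\sigma_t\le\sigma_{\max}$.

*Proof of Lemma A.1(b).* Mark the last round of each stage and all rounds with $w_t=\omega$. There are at most $2+2/\omega$ of these. The other rounds have total precision at most $\alpha+(1+\alpha)/(1-4\alpha)\le1+10\alpha$. ∎

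*Proof of Lemma A.1(a).* Put $\mu=\langle\theta,a\rangle-\mu_0$. Since $\sum_th_t^2\sigma_t^2\le\alpha$, the variable $\mu$ is sub-Gaussian with variance proxy $\kappa^2/\alpha$. Therefore $\omega\mu^2\le\alpha$ except with probability $2e^{-L}$.

Condition on a centering stage with this property. It remains to compare the added sample with $N(\mu,1)$. We have
$$\mathbb E[c_t\mid\mathcal G_t]=w_t\mu,\qquad \mathbb E[c_t^2\mid\mathcal G_t]\le w_t^2(\sigma_t^2+\mu^2)\le(1-3\alpha)w_t.$$
Summing over the rounds that do not abort,
$$\sum_t\mathbb E[c_t^2\mid\mathcal G_t]\le(1-3\alpha)(1+\alpha)\le1-2\alpha.\tag{2}$$

**Step 1 ($G$ is likely).** There are three ways for $G$ to fail.

*An abort occurs.* Since $\mathbb E[e^{-\lambda\tau_t}\mid\mathcal G_t]=(1+\lambda w_t)^{-1}$, the process $\exp\big(\lambda(1-\lambda\omega/2)\sum w_i-\lambda\sum\tau_i\big)$ is a supermartingale for $\lambda>0$. Just before an abort, $\sum w_i\ge1+\alpha/2$ and $\sum\tau_i\le1$. Taking $\lambda=\alpha/(4\omega)$ bounds the probability by $e^{-\alpha^2/(16\omega)}\le e^{-L}$.

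*Some accepted value has $|c_t|>\gamma$.* We have $w_t|\mu|\le\sqrt{\alpha\omega}\le\gamma/2$ and $w_t^2\sigma_t^2\le w_t$. Hence
$$\mathbb P(|c_t|>\gamma\mid\mathcal G_t)\le2e^{-L\omega/(8w_t)}\le2(w_t/\omega)e^{-L/8}.$$
The sum of these probabilities is at most $4\omega^{-1}e^{-L/8}$.

*The sum of squares is too large.* Let $X_t=c_t^2\mathbf 1\{|c_t|\le\gamma\}$ and $\lambda=\alpha/(2\gamma^2)$. Since $\lambda X_t\le\alpha/2$,
$$\mathbb E[e^{\lambda X_t}\mid\mathcal G_t]\le\exp\big(\lambda(1+\alpha/2)\,\mathbb E[X_t\mid\mathcal G_t]\big).$$
By (2), $\mathbb P(\sum_tX_t>1-\alpha)\le e^{-\lambda\alpha/2}\le e^{-L}$.

For large $C$, these three bounds give $\mathbb P(G^c)\le e^{-L/16}$.

**Step 2 (unbiasedness).** Fix real $\xi$. After $t$ acceptances, define
$$W_t=\exp\Big(\mathrm i\xi\mu\Big(1-\sum_{j\le t}\tau_j\Big)\Big)\prod_{j\le t}(1+\mathrm i\xi c_j).$$
At a stop, replace the exponential factor by $1$. At an abort, leave the process unchanged.

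This process is a martingale. To see this, let $u=1-\sum_{j<t}\tau_j$ and $w=w_t$. As $\tau_t$ and $c_t$ are independent given $\mathcal G_t$, the required identity is
$$e^{-u/w}+(1+\mathrm i\xi w\mu)\int_0^u\frac{e^{-\tau/w}}w\,e^{\mathrm i\xi\mu(u-\tau)}\,d\tau=e^{\mathrm i\xi\mu u},$$
which follows by evaluating the integral. So the final value $W(\xi)$ has mean $e^{\mathrm i\xi\mu}$.

Moreover, $|W(\xi)|^2\le\prod_t(1+\xi^2c_t^2)$, where the product is over the rounds that do not abort. The process $\prod_t(1+\xi^2c_t^2)e^{-\xi^2\mathbb E[c_t^2\mid\mathcal G_t]}$ is a supermartingale. Thus (2) gives $\mathbb E|W(\xi)|^2\le e^{(1-2\alpha)\xi^2}$.

**Step 3 (total variation).** On $G$, the Fourier transform of $q$ is $W(\xi)e^{-\xi^2/2}$. By Cauchy–Schwarz,
$$\big|\mathbb E[\mathbf 1_GW(\xi)]-e^{\mathrm i\xi\mu}\big|\,e^{-\xi^2/2}\le\sqrt{\mathbb P(G^c)}\,e^{-\alpha\xi^2}.$$
Fourier inversion gives
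$$\sup_y\big|\mathbb E[\mathbf 1_Gq(y)]-\varphi(y-\mu)\big|\le\rho_1:=\alpha^{-1/2}e^{-L/32}.$$

By Lemma A.2, $\int q_+\le1+\rho_2$ on $G$, where $\rho_2=2\alpha^{-1/2}e^{-L/8}$. So the law of the added sample dominates the density $(\varphi(y-\mu)-\rho_1)_+/(1+\rho_2)$. Its total variation distance from $N(\mu,1)$ is therefore at most
$$\rho_2+\int\min\{\varphi,\rho_1\}\le\rho_2+\sqrt{\rho_1}\int\sqrt\varphi\le\rho_2+3\sqrt{\rho_1}.$$
Adding $2e^{-L}$ for the centering stage gives at most $\delta'$ when $C$ is large. ∎

## B Proof of Theorem 4.1

**Lemma B.1 (Reserve operations).** *Let $D\succ0$ and $b\sim N(D\theta,D)$.*

*(a) If $Z\sim N(\langle\theta,x\rangle,1/p)$ is independent of $b$, then $b+pZx\sim N(D'\theta,D')$, where $D'=D+pxx^\top$.*

*(b) Suppose $h\|x\|_{D^{-1}}^2<1$. Given $b$, draw $y\sim N(x^\top D^{-1}b,\ 1/h-\|x\|_{D^{-1}}^2)$. Then $y\sim N(\langle\theta,x\rangle,1/h)$. The vector $b-hyx$ is independent of $y$ and has law $N(D'\theta,D')$, where $D'=D-hxx^\top\succ0$.*

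*Proof.* Part (a) is immediate. In (b), the pair $(b,y)$ is jointly Gaussian with $\mathbb Ey=\langle\theta,x\rangle$, $\operatorname{Var}y=1/h$ and $\operatorname{Cov}(b,y)=x$. Hence $\operatorname{Cov}(b-hyx,y)=0$. The mean and covariance of $b-hyx$ are $D'\theta$ and $D'$. ∎

**Lemma B.2 (Replenishment).** *Algorithm 1 is well defined. In every environment, with probability at least $1-3\delta/4$,*
$$\sum_{j\le s}p_j\chi_j\le(1+2\alpha)s\ \text{ for all }s\le n,\qquad \sum_{s\le n}\chi_s=O\Big(\alpha^{-2}\big(d+\log\tfrac n\delta\big)\log(2dn)\Big).$$

*Proof.* If $\chi_s=1$, then at the time of the answer $\|x_s\|_{D^{-1}}^2=\ell_s/(1+p_s\ell_s)<1$. If $\chi_s=0$, then $p_s>1+\alpha$, which forces $\ell_s\le\alpha/4$. So the variance used to draw $y_s$ is positive and $D$ stays positive definite.

Write $\mathbb E_s$ for expectation given everything before $\chi_s$ is drawn. Note that $\mathbb E_s[p_s\chi_s]=1+\alpha$.

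**Step 1 (total precision).** Fix $s$. For $j\le s$, the martingale difference $p_j\chi_j-(1+\alpha)$ is identically zero unless $p_j\le s/m$. It is therefore at most $s/m$, with conditional variance at most $2s/m$. Freedman's (1975) inequality gives
$$\mathbb P\Big(\sum_{j\le s}p_j\chi_j>(1+2\alpha)s\Big)\le\exp\Big(-\frac{\alpha^2s^2}{2(2s^2/m+\alpha s^2/(3m))}\Big)\le e^{-\alpha^2m/5}=\frac\delta{4n}.$$
A union bound over $s$ proves the first claim.

**Step 2 (determinant potential).** Let $D_s$ be the matrix after the $s$-th answer, and let $\bar\ell_s=\min\{1,\ell_s\}$. Then
$$\det D_s/\det D_{s-1}=1+U_s,\qquad U_s=\ell_s(p_s\chi_s-1).$$
We claim that $\mathbb E_s(1+U_s)^{-1}\le e^{-\alpha\bar\ell_s/2}$.

If $p_s=1+\alpha$, then $U_s=\alpha\ell_s$ and the claim is clear. Otherwise $p_s\ell_s\le\alpha/4$, so
$$U_s\ge-\alpha/4,\qquad \mathbb E_sU_s=\alpha\ell_s,\qquad \mathbb E_sU_s^2\le(1+\alpha)p_s\ell_s^2\le(1+\alpha)\alpha\ell_s/4.$$
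The identity $(1+U)^{-1}=1-U+U^2/(1+U)$ now gives $\mathbb E_s(1+U_s)^{-1}\le1-\alpha\ell_s/2$, as claimed.

Thus $\exp(\frac\alpha2\sum_{j\le s}\bar\ell_j)\det D_0/\det D_s$ is a supermartingale. In the coordinates of the basis $e_1,\dots,e_d$, we have $D_0=I/d$ and $\|x_s\|_2^2\le4d$. As $p_s\le2n$, we get $\operatorname{tr}D_n\le1+8dn^2$, and hence $\det D_n/\det D_0\le(1+8dn^2)^d$. By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_s\bar\ell_s\le\frac2\alpha\Big(d\log(1+8dn^2)+\log\frac4\delta\Big).$$

**Step 3 (number of calls).** The definition of $p_s$ gives $\mathbb E_s\chi_s\le8\bar\ell_s/\alpha+2m/s$. The process $\exp\big(\sum_j(\chi_j-2\mathbb E_j\chi_j)\big)$ is a supermartingale. So, with probability at least $1-\delta/4$,
$$\sum_s\chi_s\le\frac{16}\alpha\sum_s\bar\ell_s+4m(1+\log n)+\log\frac4\delta.$$
Combining this with Step 2 proves the second claim. ∎

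*Proof of Theorem 4.1.*

**Part 1.** First suppose that every call returns an exact measurement. Let $H$ be the history of requests, answers, coins $\chi_j$ and random choices of $\mathcal B$. It determines $D$, but it does not include the measured values.

We show by induction that $b\mid H\sim N(D\theta,D)$ throughout. This holds after step 2. A new request and a new coin are conditionally independent of $b$ given $H$, so they preserve the property. Lemma B.1(a) preserves it at a measurement. Lemma B.1(b), with $h=1$, preserves it when $y_s$ is added to $H$. It also shows that $y_s$ has conditional law $N(\langle\theta,x_s\rangle,1)$. So the transcript has its standard law.

In the actual run there are at most $n+d$ calls. Each output has conditional law within $\delta'$ of an exact measurement. Coupling the two runs call by call bounds the total variation distance by $(n+d)\delta'=\delta/n$. For Gaussian noise the distance is zero.

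**Part 2.** Let $\mathcal M$ be the set of marked rounds. On the event of Lemma B.2, $|\mathcal M|\le k_0(d+\sum_s\chi_s)\le k$.

Suppose $N_t<n$. Then rounds $1,\dots,t$ belong to the calls in step 2 or to calls made for requests $1,\dots,N_t+1$. By Lemmas A.1 and B.2,
$$S_t^{(k)}\le\sum_{i\le t,\ i\notin\mathcal M}\sigma_i^{-2}\le(1+10\alpha)\big(1+(1+2\alpha)(N_t+1)\big)\le(1+\varepsilon)(N_t+2).$$

**Part 3.** By Lemma A.1(b),
$$\sum_{t\notin\mathcal M}\sigma_t^{-2}f(a_t)\le(1+10\alpha)\Big(1+\sum_sp_s\chi_sf(x_s)\Big).$$
The last sum has expectation $(1+\alpha)\mathbb E\sum_sf(x_s)$. The total variation bound $\delta/n$ gives $\mathbb E\sum_sf(x_s)\le\mathbb E_{\rm std}\sum_sf(x_s)+\delta$. The claim follows. ∎

*Proof of Corollary 4.3.* Take $\varepsilon=1/2$ and $n=\lceil T/\sigma_{\min}^2\rceil$. If $\mathcal B$ finishes, keep playing $x_n$.

Let $\mathcal B$ be phased elimination (Lattimore & Szepesvári, 2020, Chapter 22), using the designs with $\tilde O(d)$ support points of Lattimore et al. (2020). On $K$ arms, its phase $j$ lasts $\tilde O(4^jd\log K)$ rounds. With probability $1-\delta$, every phase $j$ plays only arms with gap $O(2^{-j})$. Run it on the smaller of $\mathcal A$ and a $1/n$-net of $\mathcal A$.

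Then, with probability $1-\delta$ in the standard bandit, $\Delta(x_s)\le g(s)$ for all $s\le n$. Here $g$ is nonincreasing, equals $2$ on $[0,1]$, and satisfies $g(s)=\tilde O(\sqrt{d\min\{d,\log|\mathcal A|\}/s})$.

By parts 1 and 2 of Theorem 4.1, this guarantee and the clock bound hold together with probability at least $1-3\delta$. After step 2, the index of the request played in round $t+1$ is at least
$$\min\big\{n,\ \max\{1,\tfrac23S_t^{(k)}-1\}\big\}\ge S_t^{(k)}/3.$$
During step 2 we have $S_t^{(k)}\le1+10\alpha\le3$. In both cases $\Delta(a_{t+1})\le g(S_t^{(k)}/3)$. ∎

## C Proof of Theorem 5.1

Define
$$V_t=I+\sum_{i\le t}\sigma_i^{-2}a_ia_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}\sigma_i^{-2}r_ia_i,$$
and let $\iota=2d\log(e+T/\sigma_{\min}^2)$ and $\beta=1+\sqrt{\iota+2\log T}$.

**Lemma C.1 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11, applied to $a_i/\sigma_i$).** *We always have $\sum_{i\le T}\min\{1,\sigma_i^{-2}\|a_i\|_{V_{i-1}^{-1}}^2\}\le\iota$. With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all $t\le T$.*

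**The algorithm.** Let $\mathcal C_t=\bigcap_{i=0}^t\{\theta':\|\theta'-\hat\theta_i\|_{V_i}\le\beta\}$. Call $a\in A$ a *candidate* if it maximizes $\langle\theta',\cdot\rangle$ over $A$ for some $\theta'\in\mathcal C_t$. The policy $\pi_t$ selects the candidate with the largest $\|a\|_{V_t^{-1}}$. Denote this value by $u_t(A)$. If $\mathcal C_t$ is empty, play arbitrarily and set $u_t(A)=0$. Round $t+1$ uses $\pi_t$, and the recommended policy is $\pi_T$.

*Proof of Theorem 5.1.* Suppose $\theta\in\mathcal C_t$. Then the optimal action $a^*$ is a candidate. If the selected action $a$ is optimal for $\theta'\in\mathcal C_t$, then
$$\langle\theta,a^*-a\rangle\le\langle\theta-\theta',a^*-a\rangle\le4\beta u_t(A).$$

For each $A$, the value $u_t(A)$ is nonincreasing in $t$. So for a fresh set $A$ and $i\le t$, we have $\mathbb P(u_t(A)>u)\le\mathbb P(u_{i-1}(\mathcal A_i)>u)$. Multiply by $\min\{1,u^2/\sigma_i^2\}$ and sum over $i$. Lemma C.1 gives
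$$\mathbb P(u_t(A)>u)\,I_t(u)\le\iota.$$

Since $\beta^2\ge d$, we have $I_t(z/\beta)\ge(d/\beta^2)I_t(z/\sqrt d)$. Also $\iota\beta^2\ge d^2$. Hence, for $z\in(0,1]$,
$$\mathbb P(\beta u_t(A)>z)\le\frac{\iota\beta^2}{d^2}\min\Big\{1,\frac d{I_t(z/\sqrt d)}\Big\}\le\frac{\iota\beta^2}{d^2}\min\Big\{1,\frac{\Psi_t}z\Big\}.$$

Taking $z=1$ in the definition shows that $\Psi_t\ge1/T$. Gaps are at most $2$, so the expected regret of $\pi_t$ is at most
$$\frac2T+4\int_0^1\mathbb P(\beta u_t(A)>z)\,dz\le\frac2T+\frac{4\iota\beta^2}{d^2}(1+\log T)\Psi_t=\tilde O(\Psi_t).$$
Take $t=T$ for the simple regret, and sum over $t<T$ for the cumulative regret. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 6.1

**Lemma D.1 (Compression).** *Let $K\ge k_1$ be an integer, $S>0$, and $p\ge(1+\varepsilon)S/K$. Consider an algorithm that adaptively makes finitely many measurements on $\mathcal A$, with total precision at most $S$. It can be simulated exactly with fewer than $K$ measurements, each of precision $p$.*

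*Proof.* Split each requested measurement into equal pieces of precision at most $p$, and average their answers. We may thus assume that each request $(x,h)$ has precision $h\le p$.

Let $\alpha=\varepsilon/8$. Choose a basis in $\mathcal A$ of maximum absolute determinant, and measure each element with precision $p$. This forms a reserve with matrix $D_0$.

On a request $(x,h)$, add measurements of $x$ to the reserve as long as $p\|x\|_{D^{-1}}^2>\alpha$. Then answer by Lemma B.1(b), which applies because $h\|x\|_{D^{-1}}^2\le\alpha h/p\le\alpha$. The induction in part 1 of Theorem 4.1 shows that the simulation is exact.

Each measurement after the first $d$ increases $\log\det D$ by at least $\log(1+\alpha)\ge\alpha/(1+\alpha)$. Each answer decreases it by at most $\alpha h/((1-\alpha)p)$.

Suppose that a $K$-th measurement is made. At that moment $D\preceq p\sum_{j\le K}v_jv_j^\top$, where $v_j$ are the measured actions. By the Cauchy–Binet formula and the choice of basis, $\det D\le\binom Kd\det D_0$. Therefore
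$$\frac{(K-d)\alpha}{1+\alpha}-\frac{\alpha S}{(1-\alpha)p}\le d\log\frac{eK}d.$$

We have $(1+\alpha)/(1-\alpha)\le1+\varepsilon/3$ and $S/p\le K/(1+\varepsilon)$. Rearranging gives
$$\frac{\varepsilon K}3\le\frac{10d}\varepsilon\log\frac{eK}d.$$
This is false for $K\ge k_1$ when $C$ is large enough. ∎

*Proof of Theorem 6.1.* For (a), apply Lemma D.1 with $S=S_T$, $p=1$ and $K=\max\{k_1,\lceil(1+\varepsilon)S_T\rceil\}$.

For (b), we may assume $n\ge1$. Apply the lemma with $K=k_1$, $p=S_T^{(k_1)}/k_1$ and $S=S_T^{(k_1)}/(1+\varepsilon)$. Implement each measurement as in Section A.1, extending $\sigma$ beyond $T$ by ones.

Suppose the simulation is unfinished after round $T$. Then all $T$ rounds belong to fewer than $k_1$ calls. Each call has one marked round and unmarked precision less than $p$. This gives $S_T^{(k_1)}<k_1p$, a contradiction. ∎

*Proof of Corollary 6.2.* Let $C(\mathcal A)$ be the minimax simple regret over $\mathbb R^d$ among algorithms that make finitely many measurements with total precision at most $1$. Least squares on a basis shows that it is finite. By rescaling $\theta$, the corresponding value for total precision $S$ is $C(\mathcal A)/\sqrt S$.

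An algorithm for $\sigma$ has total precision $S_T$, which gives the lower bound. The proof of Theorem 6.1(b) simulates every algorithm with total precision $S_T^{(k_1)}/(1+\varepsilon)$, which gives the upper bound. ∎

### D.2 Proof of Theorem 6.4

**Lemma D.2.** *Let each action set be the unit ball with probability $p$, and $\{0\}$ otherwise. Let the noise be Gaussian and $\theta\sim N(0,\rho^2I/d)$, with $\rho\le1/8$. If $pI_t(\rho/\sqrt d)\le d/16$, then every policy computed from the first $t$ rounds satisfies*
$$\mathbb E\big[\text{simple regret}\cdot\mathbf 1\{\|\theta\|_2\le1\}\big]\ge p\rho/4.$$

*Proof.* Put $u=\rho/\sqrt d$. The posterior of $\theta$ is always Gaussian, with covariance $\Sigma\preceq u^2I$. Playing $a$ in round $i$ decreases $\operatorname{tr}\Sigma$ by
$$\frac{a^\top\Sigma^2a}{\sigma_i^2+a^\top\Sigma a}\le u^2\min\Big\{1,\frac{u^2}{\sigma_i^2}\Big\}.$$
There is no decrease when the set is $\{0\}$. So the posterior mean $\bar\theta$ after $t$ rounds satisfies
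$$\mathbb E\|\bar\theta\|_2^2=\rho^2-\mathbb E\operatorname{tr}\Sigma\le u^2pI_t(u)\le\rho^2/16.$$

Also $\mathbb E\|\theta\|_2\ge\mathbb E\|\theta\|_1/\sqrt d=\rho\sqrt{2/\pi}$. The expected regret is therefore at least $p(\mathbb E\|\theta\|_2-\mathbb E\|\bar\theta\|_2)\ge p\rho/2$. The event $\|\theta\|_2>1$ contributes at most $2p\,\mathbb E\|\theta\|_2^2\le p\rho/4$. ∎

*Proof of Theorem 6.4.* Let $z_t$ attain $\Psi_t$, and set
$$\rho_t=z_t/8,\qquad p_t=\tfrac1{16}\min\{1,\ d/I_t(z_t/\sqrt d)\}.$$
Lemma D.2 applies at time $t$ and gives $p_t\rho_t/4=\Psi_t/512$. Taking $t=T$ proves (a).

For (b), round $p_t$ and $\rho_t$ down to powers of two. This preserves the hypothesis of the lemma and loses a factor of at most $4$. Since $\Psi_t\ge1/T$, both numbers are $\Omega(1/T)$, so only $O(\log^2(2T))$ pairs occur. Choose the pair whose rounds contribute most to $\sum_{t<T}\Psi_t$. For each of these rounds, apply the lemma to the policy used in round $t+1$. The other rounds have nonnegative regret. Averaging over the prior yields an instance with $\|\theta\|_2\le1$ and the claimed regret.

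For (c), take $p=1$, $j=\lfloor d/32\rfloor$ and $\rho_t=\min\{1/8,\ d/\sqrt{32S_t^{(j)}}\}$. Then
$$I_t(\rho_t/\sqrt d)\le j+\rho_t^2S_t^{(j)}/d\le d/16.$$
Since $\rho_0=1/8$, the terms with $\rho_t<1/(16T)$ contribute at most half of $\sum_{t<T}\rho_t$. The other terms occupy $O(\log(2T))$ dyadic scales, and the argument for (b) applies. ∎

## E Extension to Unknown Variances

**Theorem E.1.** *Suppose that $\sigma_t$ is not revealed. Suppose also that Assumption 3.1 holds with $\mathbb E[\eta_t^2\mid\mathcal G_t]=\sigma_t^2=\sigma(a_t)^2$, for an arbitrary unknown function $\sigma:\mathcal A\to(0,\sigma_{\max}]$. Then a variant of `VATC` satisfies Theorem 4.1 for general noise, with $k$ multiplied by $O(\kappa^2)$.*

*Proof.* Halve $\alpha$, adjusting $m$ accordingly, and divide $\delta'$ by $4$. Begin each call by playing $a$ for $2J$ marked rounds, where $J=O(\kappa^4\alpha^{-2}\log(1/\delta'))$.

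The variables $(r_{2i}-r_{2i-1})^2/2$ have conditional mean $\sigma(a)^2$ and conditional sub-exponential norm $O(\kappa^2\sigma(a)^2)$. Let $\hat\sigma^2$ be their average divided by $1-\alpha/3$. By Bernstein's inequality for martingales, with probability at least $1-\delta'$,
$$\sigma(a)^2\le\hat\sigma^2\le(1+\alpha)\sigma(a)^2.$$

Run the procedure of Section A.2 with $\hat\sigma$ in place of $\sigma_t$, returning $0$ if $\hat\sigma=0$. When the estimate is accurate, Assumption 3.1 holds for $\hat\sigma$. The unmarked rounds then have true precision at most $(1+\alpha)(1+10\alpha)p$. When it is not accurate, regard every round of the call as marked.

Each call now has total variation error at most $2\delta'$. All estimates are accurate with probability at least $1-\delta/4$. The proof of Theorem 4.1 applies with this event added to that of Lemma B.2. ∎
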